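\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand\RR{\mathbb{R}}
\newcommand\EE{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\bone{\mathbf{1}}
\newcommand\Gs[1]{G^*_{#1}}
\newcommand\SigH{\hat{\Sigma}}
\newcommand\GamH{\hat{\Gamma}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A Short Proof of Certifiably Optimal Clustering\\ in Latent Variable Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the problem of certifying that a partition of $d$ variables into $K$ groups solves the Peng-Wei (P-W) semi-definite programming (SDP) relaxation of $K$-means. Eisenach and Liu proved that, in a $G$-Latent model with well separated clusters, the dual certificate of their FORCE algorithm exists with high probability. We give a short, elementary proof of this theorem with explicit constants. A polarization identity writes every entry of the certificate in terms of three values of one quadratic form. The sampling error in each value is a centered and scaled $\chi^2$ variable, so the scalar $\chi^2$ tail bound and two union bounds finish the proof. No term-by-term expansion of the sample covariance is needed, nor the Hanson-Wright inequality, nor Gordon's theorem. When the sample size is at least $100\log d$, the same argument removes the variances of the latent variables from the separation condition.
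\end{abstract}

\section{Introduction}
\label{sec:introduction}
In {\it variable clustering} one observes $n$ samples of a random vector in $\RR^d$ and seeks to sort its coordinates into $K$ groups. The natural objective, $K$-means, is NP-hard to optimize, and the output of a fast heuristic comes with no evidence that it is correct. A convex relaxation can supply this evidence. If a feasible dual solution has the same objective value as a candidate partition, then the candidate is optimal, and the dual solution is called a {\it certificate}.

\citet{EL} built their FORCE algorithm on this principle. It runs a first-order method on the P-W SDP \citep{PW}, rounds the iterates, and stops once an explicit dual construction is feasible. Their main result, the theorem in Section 4 of their paper, says that in a $G$-Latent model this construction succeeds at the true partition with high probability (w.h.p.).

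Their proof first computes the least eigenvalue of each diagonal block of the certificate. It then expands the relevant matrix into eight terms, and each multiplier between groups into sixteen. These terms are controlled by the Hanson-Wright inequality, Gordon's theorem and the error bound for an estimator of the noise variances. Our observation is that the expansions can be avoided by completing the square {\it before} any randomness is considered. For variables $X_a$ and $X_b$, the certificate depends on the sample covariance matrix only through the sample second moments of
\[
X_a-X_b,\qquad X_a-(\text{mean of the group of }a),\qquad X_b-(\text{mean of the group of }b).
\]
Each of these is a single Gaussian variable, and the last two contain no latent variable.

The contributions of this paper are as follows:
\begin{enumerate}
\item {\bf One Identity for the Whole Certificate:} Lemma \ref{lem:identity} gives a formula that holds both within and between groups. It handles the semi-definite constraint and the sign constraints together, with no matrix inverse or eigenvalue computation.
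\item {\bf An Elementary Existence Proof:} We deduce the theorem of \citet{EL} in full (Theorem \ref{thm:main}) from the $\chi^2$ tail bound. The proof also yields a separation condition that is free of the latent variances (Corollary \ref{cor:free}).
\item {\bf Unknown $K$:} The same identity gives the corresponding guarantee for the trace-penalized SDP (Theorem \ref{thm:adapt}).
\end{enumerate}

\begin{remark}
Our subject is the existence of the certificate; the running time of the primal method is a separate question that we do not revisit. No result of \citet{EL} is used. As in their paper, the accuracy \eqref{eqn:gamma} of the noise variance estimator is part of the setting.
\end{remark}

\paragraph{Notation.}
Stars mark population quantities and hats mark estimates. We write $e_1,\dots,e_d$ for the standard basis, $\bone$ for a vector of ones, $\bone_G$ for the indicator vector of a set $G$, and $\|v\|$ for the Euclidean norm. For a matrix $M$, $M_{G,G}$ is the principal sub-matrix on $G$, $M\geq0$ is meant entrywise, and $M\succeq0$ means that $M$ is positive semidefinite. For diagonal $M$, $\|M\|_\infty$ is its largest entry in absolute value. Throughout,
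\[
\ell:=\sqrt{\frac{\log d}{n}},\qquad \rho:=\sqrt{\frac dn}+\frac dn,\qquad \phi(u):=2\sqrt{\frac un}+\frac{2u}{n}.
\]

\section{Preliminaries}

\subsection{Background}
\label{sec:background}
\paragraph{Peng-Wei SDP.}
For a symmetric $d\times d$ matrix $D$, the relaxation is
\begin{equation}
\label{eqn:sdp}
\underset{U}{\text{maximize}}~\langle -D,U\rangle\quad\text{s.t.}\quad U\geq0,\quad U\bone=\bone,\quad \tr(U)=K,\quad U\succeq0.
\end{equation}
Let $G^*=\{\Gs1,\dots,\Gs K\}$ be a partition of $\{1,\dots,d\}$ with group sizes $m_i=|\Gs i|$. It is represented by the feasible matrix $B^*=\sum_i m_i^{-1}\bone_{\Gs i}\bone_{\Gs i}^T$.

\paragraph{G-Latent Models.}
Let $K\geq2$ and $m:=\min_i m_i\geq3$, and let $A$ be the $d\times K$ matrix with columns $\bone_{\Gs i}$. The model is $X=AZ+E$, where $Z\sim\mathcal N(0,C^*)$ and $E\sim\mathcal N(0,\Gamma^*)$ are independent and $\Gamma^*$ is diagonal. Thus $X$ has covariance $\Sigma^*=AC^*A^T+\Gamma^*$. Put
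\[
\Delta_{ij}:=\EE(Z_i-Z_j)^2,\qquad \Delta(C^*):=\min_{i\neq j}\Delta_{ij},\qquad \gamma:=\|\Gamma^*\|_\infty,\qquad \sigma:=\max_i C^*_{ii}+\gamma.
\]
From independent copies $X^1,\dots,X^n$ one forms $\SigH=n^{-1}\sum_k X^k(X^k)^T$ and takes $D=\GamH-\SigH$, where $\GamH$ is the diagonal PECOK estimator of $\Gamma^*$. Like \citet{EL}, we use only its error bound \citep[Proposition 4]{PECOK}: there are constants $p_0,p_1,p_2$ such that, when $\log d\leq p_0n$,
\begin{equation}
\label{eqn:gamma}
\delta:=\|\GamH-\Gamma^*\|_\infty\leq p_1\gamma\ell\qquad\text{with probability at least }1-p_2/d.
\end{equation}
Everything below applies to any diagonal estimator with this property. It need not be independent of $\SigH$.

\paragraph{The FORCE Dual Certificate.}
The construction has one free parameter, the multiplier $t$ of the trace constraint ($y_T$ in \citealp{EL}). Given $t$, define $y\in\RR^d$ as the unique solution of the positive definite systems
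\begin{equation}
\label{eqn:y}
(m_iI+\bone\bone^T)\,y_{\Gs i}=-(D_{\Gs i,\Gs i}+tI)\bone,\qquad i=1,\dots,K,
\end{equation}
and set
\begin{equation}
\label{eqn:S}
S:=y\bone^T+\bone y^T+D+tI.
\end{equation}
Equation \eqref{eqn:y} says exactly that $S_{\Gs i,\Gs i}\bone=0$ for each $i$. FORCE splits $S=Q+N$, where $Q$ consists of the diagonal blocks and $N$ of the remaining entries. It uses $Q$ as the multiplier of $U\succeq0$ and $N$ as the multiplier of $U\geq0$. The certificate {\it exists at $G^*$} if, for some $t\geq0$, these multipliers are feasible:\footnote{These are conditions (a) and (b) of \citet[Section 4.1]{EL}. The entries of $N$ are their $y_{a,b}$, up to a positive normalizing factor. As in their proof, and as complementary slackness requires, $y_{a,b}=0$ whenever $a$ and $b$ share a group.}
\begin{enumerate}
\item[(a)] $S_{ab}\geq0$ whenever $a$ and $b$ lie in different groups;
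\item[(b)] $S_{\Gs i,\Gs i}\succeq0$ for every $i$.
\end{enumerate}
These conditions imply that $B^*$ solves \eqref{eqn:sdp}. Indeed, every feasible $U$ then satisfies
\begin{equation}
\label{eqn:gap}
2\cdot\bone^Ty+\langle D+tI,U\rangle=\langle Q,U\rangle+\langle N,U\rangle\geq0,
\end{equation}
with equality at $U=B^*$, while $\langle tI,U\rangle=tK$ does not depend on $U$.

\subsection{Related Work}
\paragraph{Certificates for Data Clustering.}
Dual certificates for \eqref{eqn:sdp} were developed by \citet{Awasthi} and \citet{Iguchi}, and the choice \eqref{eqn:y} comes from Theorem 4 of the latter. \citet{Li} obtained a geometric condition for tightness in terms of the cluster centroids. Centering each point at its centroid is a familiar step in this literature. In particular, the within-group half of Lemma \ref{lem:identity} is essentially the Gram matrix computation in the proof of \citet[Corollary 7]{Iguchi}, and the passage between squared distances and Gram matrices is classical \citep{Schoenberg}. What we add is the use of one formula within and between groups, in a form whose terms are $\chi^2$ variables under the $G$-Latent model.

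\paragraph{Tightness for Variable Clustering.}
\citet{PECOK} proved that \eqref{eqn:sdp} recovers $G^*$ by bounding $\langle -D,B^*-U\rangle$ over the feasible set, and \citet{Royer} adapted their method to data clustering. The separation condition of \citet{PECOK} is free of the latent variances and is milder than ours when the groups are large. Tightness alone, however, does not provide a dual solution with block-diagonal $Q$, which is the kind FORCE searches for. The only earlier proof we know that this particular certificate exists is that of \citet{EL}.

\section{Existence of the Dual Certificate}
\label{sec:main}
We first state the theorem. We then establish a deterministic identity and two probabilistic lemmas, one for each of conditions (a) and (b), and combine them.

\begin{theorem}
\label{thm:main}
In the setting of Section \ref{sec:background}, let $\log d\leq p_0n$ and put $c_1=24$, $c_2=16+24\sqrt{p_0}+5p_1$ and $c_3=3+p_2$. If
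\begin{equation}
\label{eqn:sep}
\Delta(C^*)\geq c_1\|\Gamma^*\|_\infty\left(\sqrt{\frac{d}{nm^2}}+\frac{d}{nm}\right)+c_2\,\sigma\sqrt{\frac{\log d}{n}},
\end{equation}
then the FORCE dual certificate exists at $G^*$ with probability at least $1-c_3/d$.
\end{theorem}

The hypothesis in \citet{EL} has the further term $c_1\|\Gamma^*\|_\infty\sqrt{\log d/(nm)}$ on the right of \eqref{eqn:sep}, so Theorem \ref{thm:main} contains their statement.

\subsection{General Properties}
Here $D$ is any symmetric matrix. For $a\in\Gs i$ and $v\in\RR^d$, define
\[
r_a:=e_a-m_i^{-1}\bone_{\Gs i},\qquad H:=-D-tI,\qquad q(v):=v^THv.
\]

\begin{lemma}
\label{lem:identity}
For all $a$ and $b$,
\begin{equation}
\label{eqn:identity}
2S_{ab}=q(e_a-e_b)-q(r_a)-q(r_b).
\end{equation}
When $a$ and $b$ share a group, this reads $S_{ab}=-r_a^THr_b$.
\end{lemma}
\begin{proof}
Take $y_a=\frac12\bigl(q(e_a)-q(r_a)\bigr)$ in \eqref{eqn:S}. Then \eqref{eqn:identity} holds, because $q(e_a-e_b)=q(e_a)+q(e_b)-2H_{ab}$. Within a group we have $e_a-e_b=r_a-r_b$, so the right side of \eqref{eqn:identity} equals $-2r_a^THr_b$. Since $\sum_{b\in\Gs i}r_b=0$, it follows that $S_{\Gs i,\Gs i}\bone=0$. Hence this $y$ is the solution of \eqref{eqn:y}.
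\end{proof}

\subsection{Properties under the G-Latent Model}
Under the model, $H=AC^*A^T-tI+W$, where
\[
W:=(\SigH-\Sigma^*)-(\GamH-\Gamma^*).
\]
Write $w(v):=v^TWv$. The second part of $W$ contributes at most $\delta\|v\|^2$ to $|w(v)|$. As for the first, $v^T\SigH v$ is the mean of the squares of $n$ independent $\mathcal N(0,v^T\Sigma^*v)$ variables. For each fixed $v$ and $u>0$, the $\chi^2$ tail bound (Lemma \ref{lem:chi}) therefore gives
\begin{equation}
\label{eqn:scalar}
|v^T(\SigH-\Sigma^*)v|\leq\phi(u)\,v^T\Sigma^*v\qquad\text{with probability at least }1-2e^{-u}.
\end{equation}

Let $V:=\ker A^T$ be the space of vectors that sum to zero on every group. It contains each $r_a$, and for $v\in V$ we have $v^T\Sigma^*v=v^T\Gamma^*v\leq\gamma\|v\|^2$. Define
\[
\tau:=\max\{|w(v)|: v\in V,\ \|v\|=1\}.
\]

\begin{lemma}
\label{lem:within}
Condition (b) holds whenever $t\geq\tau$. Moreover, $\tau\leq12\gamma\rho+\delta$ with probability at least $1-1/d$.
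\end{lemma}
\begin{proof}
Given $x\in\RR^{\Gs i}$, put $v=\sum_{a\in\Gs i}x_ar_a\in V$. By Lemma \ref{lem:identity},
\[
x^TS_{\Gs i,\Gs i}\,x=-q(v)=t\|v\|^2-w(v)\geq(t-\tau)\|v\|^2,
\]
which proves the first claim. For the second, apply \eqref{eqn:scalar} with $u=3d$ to the at most $9^d$ points of a net of the unit sphere of $V$ (Lemma \ref{lem:net}). Outside an event of probability $2\cdot9^de^{-3d}\leq2^{1-d}\leq1/d$, we obtain $\tau\leq2\gamma\phi(3d)+\delta\leq12\gamma\rho+\delta$.
\end{proof}

\begin{lemma}
\label{lem:between}
Let $\theta:=\phi(3\log d)\leq4\ell+6\ell^2$. With probability at least $1-2/d$, simultaneously for all $t\geq0$, $i\neq j$, $a\in\Gs i$ and $b\in\Gs j$,
\[
2S_{ab}\geq\Delta_{ij}-\theta(\Delta_{ij}+4\gamma)-4\delta-\frac{2t}{m}.
\]
\end{lemma}
\begin{proof}
Substitute $H=AC^*A^T-tI+W$ in \eqref{eqn:identity}. The vectors $e_a-e_b$, $r_a$ and $r_b$ have squared lengths $2$, $1-1/m_i$ and $1-1/m_j$, and the last two lie in $V$. Hence
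\[
2S_{ab}=\Delta_{ij}-t\Bigl(\frac1{m_i}+\frac1{m_j}\Bigr)+w(e_a-e_b)-w(r_a)-w(r_b).
\]
There are at most $d^2$ vectors of the form $r_a$ or $e_a-e_b$ with $a\neq b$. With probability at least $1-2/d$, all of them satisfy \eqref{eqn:scalar} with $u=3\log d$. On that event $|w(e_a-e_b)|\leq\theta(\Delta_{ij}+2\gamma)+2\delta$, while $|w(r_a)|$ and $|w(r_b)|$ are at most $\theta\gamma+\delta$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:main}}
The events in \eqref{eqn:gamma} and Lemmas \ref{lem:within} and \ref{lem:between} occur together with probability at least $1-(3+p_2)/d$. Choose $t=\tau$, so that (b) holds. Since $2t/m\leq24\gamma\rho/m+\delta$, every $a\in\Gs i$ and $b\in\Gs j$ with $i\neq j$ satisfy
\begin{equation}
\label{eqn:final}
2S_{ab}\geq\Delta_{ij}-\theta(\Delta_{ij}+4\gamma)-5p_1\gamma\ell-\frac{24\gamma\rho}{m}.
\end{equation}
Now $\Delta_{ij}\leq2C^*_{ii}+2C^*_{jj}$ gives $\Delta_{ij}+4\gamma\leq4\sigma$, and $\ell\leq\sqrt{p_0}$ gives $\theta\leq(4+6\sqrt{p_0})\ell$. The right side of \eqref{eqn:final} is thus at least $\Delta(C^*)-c_2\sigma\ell-c_1\gamma\rho/m$, which is nonnegative by \eqref{eqn:sep}. This proves (a). \qed

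\medskip
The latent variances entered only in the last step, and that step can be skipped when $\theta\leq1/2$.

\begin{corollary}
\label{cor:free}
If also $n\geq100\log d$, then Theorem \ref{thm:main} remains true with \eqref{eqn:sep} replaced by
\[
\Delta(C^*)\geq\|\Gamma^*\|_\infty\left[48\left(\sqrt{\frac{d}{nm^2}}+\frac{d}{nm}\right)+(40+10p_1)\sqrt{\frac{\log d}{n}}\right].
\]
\end{corollary}
\begin{proof}
Here $\theta\leq5\ell\leq1/2$, so the right side of \eqref{eqn:final} is at least $\Delta_{ij}/2-(20+5p_1)\gamma\ell-24\gamma\rho/m\geq0$.
\end{proof}

\section{Extension to Unknown K}
\label{sec:unknown}
When $K$ is unknown, \citet{PECOK} and \citet{EL} drop the trace constraint from \eqref{eqn:sdp} and maximize $\langle-D-\hat\kappa I,U\rangle$, where $\hat\kappa:=5\|\GamH\|_\infty\rho$. The certificate is the same, except that $t$ must now equal $\hat\kappa$. By \eqref{eqn:gap}, conditions (a) and (b) again imply that $B^*$ is optimal.

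For $\hat\kappa$ to have the right size, $\|\GamH\|_\infty$ must be close to $\gamma$. We therefore fix $p_0\leq(10p_1)^{-2}$, which is possible because \eqref{eqn:gamma} stays true when $p_0$ is decreased. To accommodate the prescribed constant $5$, we replace the net by the sharp bound on the singular values of a Gaussian matrix. The resulting threshold $4\gamma\rho+\delta$ has the same form as the one in \citet[Theorem 2]{PECOK}.

\begin{theorem}
\label{thm:adapt}
With $p_0$ as above, suppose that $\log d\leq p_0n$ and that \eqref{eqn:sep} holds. Then (a) and (b) hold at $t=\hat\kappa$ with probability at least $1-c_4/d$, where $c_4$ depends only on $p_1$ and $p_2$.
\end{theorem}
\begin{proof}
Write the $n\times d$ matrix of noise samples as $\Xi(\Gamma^*)^{1/2}$, where $\Xi$ has independent standard normal entries. For $v\in V$ we have $v^T\SigH v=\|\Xi(\Gamma^*)^{1/2}v\|^2/n$. By Proposition \ref{prop:sing} with $s=\sqrt d$, every unit vector $x$ satisfies $|\|\Xi x\|^2/n-1|\leq4\rho$, outside an event of probability $2e^{-d/2}\leq2/d$. Then $\tau\leq4\gamma\rho+\delta$.

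By enlarging $c_4$ we may assume that $d$ is large enough for $p_1\sqrt{\log d/d}\leq1/2$. On the event in \eqref{eqn:gamma} we then have $\delta\leq\gamma\rho/2$ and $\delta\leq\gamma/10$, so
\[
\tau\leq4.5\,\gamma\rho\leq\hat\kappa\leq5.5\,\gamma\rho.
\]
The lower bound on $\hat\kappa$ gives (b), by Lemma \ref{lem:within}. The upper bound and Lemma \ref{lem:between} give \eqref{eqn:final}, and (a) follows as before. The three events used fail with total probability at most $(4+p_2)/d$.
\end{proof}

\section{Conclusion}
Identity \eqref{eqn:identity} explains what the FORCE certificate tests. Reading $q$ as a corrected squared length, condition (a) asks that the squared distance between two variables in different groups be at least the sum of their squared distances to their own centroids. Condition (b) asks that $q$ be nonpositive on contrasts within each group. In a $G$-Latent model both conditions concern sample second moments of scalar Gaussian variables, which is why the $\chi^2$ bound suffices. Lemma \ref{lem:identity} holds for every symmetric $D$, so it is also available for studying the certificate under other generating distributions.

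\appendix
\section{Some Standard Lemmas}
Section \ref{sec:main} uses two textbook facts, whose proofs we include for completeness. The first follows from \citet[Lemma 1]{LM}, and the second from \citet[Lemmas 5.2 and 5.4]{Vershynin}.

\begin{lemma}
\label{lem:chi}
If $Y\sim\chi^2_n$ and $u>0$, then $\PP\bigl(|Y/n-1|>\phi(u)\bigr)\leq2e^{-u}$.
\end{lemma}
\begin{proof}
For $|\lambda|<1/2$,
\[
\log\EE e^{\lambda(Y-n)}=n\sum_{k\geq2}\frac{(2\lambda)^k}{2k}\leq\frac{n\lambda^2}{1-2|\lambda|}.
\]
Put $x=\sqrt{u/n}$. Markov's inequality with $\lambda=\pm x/(1+2x)$ bounds each tail by $e^{-nx^2}=e^{-u}$.
\end{proof}

\begin{lemma}
\label{lem:net}
Every nonzero subspace $V\subseteq\RR^d$ contains a set $T$ of at most $9^d$ unit vectors such that, for every symmetric $M$,
\[
\mu:=\max_{v\in V,\ \|v\|=1}|v^TMv|\leq2\max_{x\in T}|x^TMx|.
\]
\end{lemma}
\begin{proof}
Let $T$ be a maximal $1/4$-separated subset of the unit sphere of $V$. The open balls in $V$ of radius $1/8$ about its points are disjoint and lie in the ball of radius $9/8$, so $|T|\leq9^d$. Note that $\mu$ is the operator norm of the compression of $M$ to $V$. Let $v$ attain $\mu$, and choose $x\in T$ within distance $1/4$ of $v$. Then $|v^TMv-x^TMx|=|(v-x)^TM(v+x)|\leq\mu/2$.
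\end{proof}

The last result is needed only in Section \ref{sec:unknown}.

\begin{proposition}[{\citealp[Corollary 5.35]{Vershynin}}]
\label{prop:sing}
Let $\Xi$ be an $n\times d$ matrix of independent standard normal variables, and let $s\geq0$. With probability at least $1-2e^{-s^2/2}$, every unit vector $x\in\RR^d$ satisfies $\bigl|\|\Xi x\|-\sqrt n\bigr|\leq\sqrt d+s$.
\end{proposition}

\end{document}
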